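\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\def\beginofnote{\indent {\it Note: }}
\def\beginofproof{\indent {\it Proof: }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\C}{{\cal C}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{Near-Gilbert--Varshamov Minors of Asymptotically Good Binary
Linear Codes and the Complexity of Optimal Iterative Erasure Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative erasure decoder is optimal when its dead-end set enumerator
equals the incorrigible set enumerator of the code. General constructions
of such decoders use exponentially many parity checks. We show that, for
binary linear codes of length $n$ and parity-check matrices with hidden
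symbols, $2^{o(n)}$ rows suffice if and only if shortening and puncturing
cannot produce codes whose dimension and distance are both linear in $n$.
For ordinary parity-check matrices this condition is necessary, and it is
sufficient if $o(n)$ suitably chosen erased symbols are revealed. The proof
rests on a structure theorem. Every asymptotically good sequence of binary
linear codes can be shortened and punctured, keeping a constant fraction of
the length, to codes of approximately any prescribed rate such that both
they and their duals are within any fixed margin of the Gilbert--Varshamov
bound. The fraction depends on the margin, the rates, and the original
relative distance.
\end{abstract}

\section{Introduction} \label{intro}

\IEEEPARstart{O}{n} the binary erasure channel, the failures of an
iterative decoder are caused by the stopping sets of its parity-check
matrix \cite{DPTRU}, and redundant rows can remove some of these sets.
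Hollmann and Tolhuizen \cite{HT} showed that $2^{n-k-1}$ rows always make
the decoder of a binary linear $[n,k]$ code with $k<n$ as good as an
exhaustive one. Weber and Abdel-Ghaffar \cite{WA} improved this bound at
low rates and asked for the smallest number of rows that a given code
requires. Further upper bounds appear in \cite{HS,YSBK}. All these general
bounds are exponential in $n$ at fixed rate.

In the other direction, a counting bound of Schwartz and Vardy \cite{SV} is
exponential when the distance and the dual distance are both linear in $n$.
The monotone circuit lower bounds for binary codes of Cavalar {\em et al.}
\cite{CFMSY} also need both distances to be large. This excludes
low-density parity-check (LDPC) codes and their duals. For random regular
LDPC codes, Zhu \cite{Z} showed that optimal iterative decoding needs checks
of at least logarithmic weight.

In this paper, we characterize the binary linear codes that have optimal
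iterative decoders of subexponential size when hidden symbols are allowed.
The characterization is in terms of {\em minors}, i.e., codes obtained by
shortening and puncturing. Our main results are the following.

(i) A binary linear code of large dimension $k$ and relative distance at
least $\delta>0$ has a minor of dimension proportional to $k$ in which all
non-zero weights are close to half the length (Theorem~\ref{balanced}). It
also has minors of length proportional to $k$, of approximately any
prescribed rate, which together with their duals nearly meet the
Gilbert--Varshamov bound (Theorem~\ref{GV}). The constants of
proportionality depend only on $\delta$, the prescribed rate, and the
accuracy. No assumption is made on the dual of the original code.

(ii) With hidden symbols, a sequence of binary linear codes has optimal
iterative decoders with $2^{o(n)}$ checks if and only if it has no
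asymptotically good minors of linear length. This property is invariant
under duality, and it is equivalent to an approximate form of optimality
for ordinary parity-check matrices (Theorem~\ref{main}).

Two earlier results are closest to (i). Following the study of code minors
by Kashyap \cite{K}, Nelson and van Zwam \cite{NZ} deduced from matroid
structure theory that every fixed binary linear code occurs as a minor in
every asymptotically good sequence. Their theorem gives no minors of length
comparable to $n$. Guruswami and Mosheiff \cite{GM} showed that random
puncturings of a binary code behave like random linear codes, provided that
its non-zero weights are already close to half the length.
Theorem~\ref{balanced} obtains a minor satisfying this hypothesis from any
fixed positive relative distance. Its form, and its use of duality, resemble
Milman's quotient-of-subspace theorem for normed spaces \cite{M}.

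We use the terminology of \cite{WA}. Let $\C$ be a binary linear $[n,k,d]$
code with dual $\C^\perp$, dual distance $d^\perp$, and $A_i$ codewords of
weight $i$. Write $[n]=\{1,\ldots,n\}$. An erasure set $E\subseteq[n]$ is
{\em incorrigible} if some non-zero codeword has its support inside $E$.
Given a parity-check matrix $\bf H$, the iterative decoder repeatedly finds
a row involving just one erased symbol and solves for that symbol. If it
halts before all code symbols are known, then $E$ is a {\em dead-end set}.
The enumerators $I(x)$ and $D(x)$ count these two kinds of sets by size.
Every incorrigible set is a dead-end set, so the decoder is optimal exactly
when $D(x)=I(x)$.

Section~\ref{prelim} collects definitions and elementary facts. The results
on minors are proved in Section~\ref{minors} and applied to dead-end sets in
Section~\ref{deadend}. Section~\ref{conc} concludes the paper.

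\section{Definitions and Preliminaries} \label{prelim}

All codes are binary and linear. {\em Puncturing} at a position deletes it
from all codewords. {\em Shortening} keeps only the codewords that vanish
there and then deletes the position. Duality exchanges the two operations
\cite{MS}, so the duals of the minors of $\C$ are the minors of $\C^\perp$.
A sequence of codes with $n\to\infty$ is {\em asymptotically good} if $k/n$
and $d/n$ are bounded away from zero. We let $\mu(\C)$ be the largest integer
$m\ge0$ such that some minor of $\C$ has dimension at least $m$ and distance
at least $m$. The zero code has infinite distance.

A {\em generalized parity-check matrix} for $\C$, see, e.g., \cite{YCF}, is
a matrix with at least $n$ columns whose null space, punctured to the first
$n$ positions, equals $\C$. The other positions carry {\em hidden symbols},
which are initially erased. The decoder, the dead-end sets $E\subseteq[n]$,
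and $D(x)$ are defined as before. We denote by $\rho(\C)$ the least number
of rows of a generalized parity-check matrix with $D(x)=I(x)$. Lower bounds
on $\rho(\C)$ apply in particular to ordinary parity-check matrices.

The {\em bias} of a word $y$ of length $N$ and weight $w$ is
$b(y)=1-2w/N$. A code is {\em $\gamma$-balanced} if $|b(y)|\le\gamma$ for all
its non-zero words. A {\em zero-coordinate} of a code is a position at which
all its words vanish. At any other position exactly half of them vanish.
Hence, the average bias of the words of a code equals its fraction of
zero-coordinates.

Consider a code of dimension $t$ with a fixed generator matrix. A
{\em sample} of size $N$ is a sequence of $N$ positions, with repetitions
allowed. If $x_1,\ldots,x_N\in\F_2^t$ are the corresponding columns, then the
{\em dependency code} of the sample is
\[
\Y=\Big\{y\in\F_2^N:\sum_i y_ix_i=0\Big\}.
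\]
Its dimension is at least $N-t$. Shortening $\Y$ amounts to discarding
entries of the sample. If $\Y$ has no word of weight two, then the sampled
positions are distinct, and $\Y$ is the dual of the code obtained by
puncturing all other positions.

In a {\em random sample}, the positions are independent and uniform. The
indicator of $x=0$ is $2^{-t}\sum_{u}(-1)^{u\cdot x}$, so the expected number
of words of weight $i$ in $\Y$ is
\begin{equation} \label{fourier}
\binom Ni2^{-t}\sum_{c}b(c)^i,
\end{equation}
where $c$ runs over the code being sampled.

Finally, $h$ is the binary entropy function and $h^{-1}$ is its inverse with
values in $[0,1/2]$. We use the standard estimates
\begin{equation} \label{entropy}
\frac{2^{Nh(i/N)}}{N+1}\le\binom Ni\le2^{Nh(i/N)}
\end{equation}
and $\sum_{i\le\lambda N}\binom Ni\le2^{Nh(\lambda)}$ for $\lambda\le1/2$.
We also use Hoeffding's inequality in the form
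\begin{equation} \label{hoeffding}
\binom Ni p^i(1-p)^{N-i}\le e^{-2N(i/N-p)^2}.
\end{equation}

\section{Results on Minors} \label{minors}

We first shorten the code until its large subcodes have almost full support.
We then sample slightly more positions than the dimension. The distance of
the code forces a gap in the weights of the dependency code: every word is
either almost balanced or strongly biased. The gap in turn implies that the
strongly biased words can be removed by shortening. What remains is a
balanced minor of the {\em dual} code.

For the next three lemmas, fix $0<\delta\le1/2$, put $a=\delta/2$, fix
$0<\epsilon\le a^3/8$, and put
\begin{equation} \label{constants}
\xi=\frac{\epsilon^2}{100},\quad \zeta=\frac{a\xi}{56},\quad
\theta=\min\{\xi,8^{-1/\zeta}\}.
\end{equation}
In these lemmas, ``large'' means large in terms of $\delta$ and $\epsilon$.

\begin{lemma} \label{shorten}
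Any $[n,k,d]$ code with $k\ge1$ and $d\ge\delta n$ has a shortened code $\C'$,
of some length $n'$, of distance at least $\delta n'$, and of dimension
\[
t\ge\theta^{\ln(1/\delta)/\theta}\,k,
\]
in which every subcode of dimension at least $\theta t$ has at most
$\theta n'$ zero-coordinates.
\end{lemma}

\beginofproof
As long as the current code has a subcode violating the last condition,
shorten at the zero-coordinates of that subcode. Each step keeps at least a
fraction $\theta$ of the dimension and less than a fraction $1-\theta$ of the
length. The code stays non-zero and its distance does not decrease, so its
length stays at least $\delta n$. Hence, there are at most
$\ln(1/\delta)/\theta$ steps.
\endofproof

\begin{lemma} \label{sample}
If $t$ is large, then the code $\C'$ of Lemma~\ref{shorten} has a sample of
size $N=\lceil(1+\xi)t\rceil$ whose dependency code $\Y$ has the following
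properties.

(P1) Every $y\in\Y$ satisfies $|b(y)|\le\epsilon$ or $b(y)\ge a$.

(P2) For every $Z\subseteq[N]$ with $|Z|\ge aN/4$, the words of $\Y$
vanishing on $Z$ form a space of dimension at most $\zeta N$.
\end{lemma}

\beginofproof
Take a random sample. Let $\kappa_j$ be the dimension of the subcode of $\C'$
vanishing at the first $j$ sampled positions. If $\kappa_j\ge\theta t$, then
the next position lowers the dimension with probability at least $1-\theta$.
By induction,
\[
\Ex\big[2^{\kappa_j}{\bf 1}\{\kappa_j\ge\theta t\}\big]
\le2^t\Big(\frac{1+\theta}2\Big)^j.
\]
Taking $j=t$ and using $\kappa_N\le\kappa_t$, we get
$\Ex\,2^{\kappa_N}\le2^{\theta t}+(1+\theta)^t\le2e^{\theta t}$. A word $c$
vanishes at a random position with probability $(1+b(c))/2$. Therefore,
\begin{equation} \label{survive}
2^{-t}\sum_{c\in\C'}(1+b(c))^N=2^{N-t}\,\Ex\,2^{\kappa_N}
\le2^{N-t+1}e^{\theta t}.
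\end{equation}

Let $i$ be a weight excluded by (P1), i.e.,
\[
\frac iN>\frac{1+\epsilon}2\quad\mbox{or}\quad
\frac{1-a}2<\frac iN<\frac{1-\epsilon}2.
\]
Let $j$ be the odd number in $\{i-1,i\}$. By (\ref{fourier}),
$\sum_cb(c)^j\ge0$, so the positive terms of this sum outweigh the negative
ones. It follows that
\[
\sum_cb(c)^i\le\sum_c|b(c)|^j\le2\sum_{c:\,b(c)>0}b(c)^j.
\]
Also, $\binom Ni\le N\binom Nj$. For $b(c)>0$, put $p_c=b(c)/(1+b(c))$. Then,
\[
\binom Njb(c)^j=(1+b(c))^N\binom Njp_c^j(1-p_c)^{N-j}.
\]
The zero word has $p_c=1/2$. Every other word has $b(c)\le1-2\delta$, and
hence $p_c\le1/2-a$. In both cases $|i/N-p_c|\ge\epsilon/2$, and so
$|j/N-p_c|\ge\epsilon/4$ for large $t$. By (\ref{fourier}),
(\ref{hoeffding}), and (\ref{survive}), the expected number of words of
weight $i$ in $\Y$ is at most
\[
4N\,2^{N-t}e^{\theta t}e^{-\epsilon^2N/8}\le8Ne^{-\epsilon^2t/10}.
\]
Summing over $i$ shows that (P1) holds with probability tending to one.

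For (P2), fix $Z$ and let $T=[N]\setminus Z$. By (\ref{constants}),
$|T|\le(1-a/4)N\le(1-\theta)t$ for large $t$. The dimension in question is the
number of $i\in T$ for which $x_i$ lies in the span of the earlier columns
indexed by $T$. This span has codimension at least $\theta t$. The positions
of $\C'$ whose columns lie in it are thus zero-coordinates of a subcode of
dimension at least $\theta t$. So, given the earlier columns, $x_i$ lies in
the span with probability at most $\theta$. The probability that this happens
more than $\zeta N$ times is at most $2^N\theta^{\zeta N}$. Summing over $Z$,
we find that (P2) fails with probability at most
$(4\theta^\zeta)^N\le2^{-N}$.
\endofproof

The next lemma is in the spirit of the theorems on almost idempotent measures
of de Leeuw and Katznelson \cite{LK} and Green and Sanders \cite{GS}, in which
a gap in the values of a Fourier transform forces algebraic structure. Its
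proof uses an energy increment, as in weak regularity lemmas \cite{FK}.

\begin{lemma} \label{gap}
Let $\Y$ be a code of large length $N$ satisfying (P1) and (P2). Then, some
set of at most $14\zeta N/a$ positions meets the support of every non-zero
word in
\[
\Lambda=\{y\in\Y:b(y)\ge a\}.
\]
\end{lemma}

\beginofproof
We first show that
\begin{equation} \label{few}
|\Lambda|\le2^{3\zeta N}.
\end{equation}
Choose $0<\lambda<1/2$ with $h(\lambda)\le\zeta$ and an even integer $L$ with
$(1-\lambda)^L\le a/4$. Put $\eta=\epsilon/L$. For a word $y$, let $u_y$ be
the real vector with entries $(-1)^{y_i}$. We multiply real vectors entrywise
and use the inner product $\langle f,g\rangle=N^{-1}\sum_if_ig_i$.

For non-empty $\Gamma\subseteq\Lambda$, let $f_\Gamma$ be the average of $u_y$
over $\Gamma$. Call $\Gamma$ {\em stable} if for every $z\in[-1,1]^N$ there is
a $y\in\Gamma$ with $|\langle u_y-f_\Gamma,z\rangle|\le\eta$.

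If $\Gamma$ is not stable, then some $z$ splits it into parts $\Gamma_+$ and
$\Gamma_-$ on which this inner product is above $\eta$ and below $-\eta$,
respectively. The inner product has average zero and absolute value at most
two. Hence, the relative sizes $\pi_+$ and $\pi_-$ of the parts are both at
least $\eta/3$. Moreover, $\|f_{\Gamma_\pm}-f_\Gamma\|>\eta$ by the
Cauchy--Schwarz inequality, and so
\begin{align*}
\sum_\pm\pi_\pm\|f_{\Gamma_\pm}\|^2
&=\|f_\Gamma\|^2+\sum_\pm\pi_\pm\|f_{\Gamma_\pm}-f_\Gamma\|^2\\
&>\|f_\Gamma\|^2+\eta^2.
\end{align*}
Passing to one of the parts therefore raises $\|f_\Gamma\|^2$ by more than
$\eta^2$. Since $\|f_\Gamma\|\le1$, starting from $\Lambda$ we reach a stable
set $\Gamma$ with
\begin{equation} \label{stable}
|\Gamma|\ge(\eta/3)^{1/\eta^2}|\Lambda|.
\end{equation}

Put $f=f_\Gamma$ and $\phi_j=N^{-1}\sum_if_i^j$. Given $j\le L$, choose
$y^{(1)},\ldots,y^{(j)}\in\Gamma$ in turn, obtaining $y^{(l)}$ from stability
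with $z=u_{y^{(1)}}\cdots u_{y^{(l-1)}}f^{j-l}$. Each choice replaces one
factor $f$ in $\phi_j$ at a cost of at most $\eta$, so
\[
|b(y^{(1)}+\cdots+y^{(j)})-\phi_j|\le j\eta\le\epsilon.
\]
This sum of words belongs to $\Y$. By (P1),
\begin{equation} \label{moments}
\phi_j\le2\epsilon\quad\mbox{or}\quad\phi_j\ge a/2.
\end{equation}
Now $\phi_0=1$ and $\phi_2\ge\phi_1^2\ge a^2$. For even $j$, Chebyshev's sum
inequality gives $\phi_{j+2}\ge\phi_2\phi_j$. Thus, for even $j\le L-2$, if
$\phi_j\ge a/2$, then $\phi_{j+2}\ge a^3/2>2\epsilon$, and (\ref{moments})
gives $\phi_{j+2}\ge a/2$. We conclude that $\phi_L\ge a/2$.

By the choice of $L$, the set $Z=\{i:|f_i|\ge1-\lambda\}$ has size at least
$aN/4$. At each position of $Z$, at most a fraction $\lambda/2$ of the words
of $\Gamma$ differ from the majority value. Hence, at least half of these
words differ from the majority pattern on $Z$ in at most $\lambda N$ places.
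They have at most $2^{\zeta N}$ distinct restrictions to $Z$. By (P2), each
restriction comes from at most $2^{\zeta N}$ words. So
$|\Gamma|\le2^{2\zeta N+1}$, and (\ref{few}) follows from (\ref{stable}) for
large $N$.

Next, let $\Y_0$ be the span of the words of $\Y$ of weight at most $aN/4$.
Adding such a word to a word of $\Lambda$ leaves a bias of at least
$a/2>\epsilon$, so the sum is again in $\Lambda$ by (P1). Thus,
$\Y_0\subseteq\Lambda$. Averaging the bias shows that $\Y_0$ has at least $aN$
zero-coordinates, so $\dim\Y_0\le\zeta N$ by (P2). An information set of
$\Y_0$ has at most $\zeta N$ positions and meets the support of each of its
non-zero words.

Each word of $\Lambda\setminus\Y_0$ has weight above $aN/4$. The probability
that $\lceil13\zeta N/a\rceil$ independent uniform positions all miss its
support is at most $e^{-13\zeta N/4}$. By (\ref{few}), some choice of these
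positions misses no such support. For large $N$, the two sets together have
at most $14\zeta N/a$ positions.
\endofproof

\begin{theorem} \label{balanced}
For all $\delta,\gamma>0$ there exist $\sigma>0$ and $k_0$ with the following
property. If $\C$ is a binary linear $[n,k,d]$ code with $d\ge\delta n$ and
$k\ge k_0$, then each of $\C$ and $\C^\perp$ has a $\gamma$-balanced minor of
dimension at least $\sigma k$.
\end{theorem}

\beginofproof
We may assume that $\delta\le1/2$. Put $\epsilon=\min\{\gamma/3,a^3/8\}$, and
take $\C'$ and $\Y$ from Lemmas~\ref{shorten} and \ref{sample}. Shorten $\Y$
at the positions given by Lemma~\ref{gap}. Their number is at most
$14\zeta N/a=\xi N/4\le\xi t/2$. The resulting code $\Y'$ has dimension at
least $\xi t/2$ and length $N'\ge(1-\epsilon)N$.

By (P1), every non-zero weight $w$ of $\Y'$ satisfies $|1-2w/N|\le\epsilon$,
and hence $|1-2w/N'|\le3\epsilon\le\gamma$. In particular, $w>2$, so the
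remaining sampled positions are distinct and $\Y'$ is the dual of a punctured
code of $\C'$. It is therefore a $\gamma$-balanced minor of $\C^\perp$. By
Lemma~\ref{shorten}, its dimension is at least a constant times $k$. This
proves the assertion for $\C^\perp$.

For $\gamma=1/2$, this assertion gives a minor $\cal D$ of $\C^\perp$ with
relative distance at least $1/4$ and dimension proportional to $k$. Applying
the assertion to $\cal D$ gives a $\gamma$-balanced minor of ${\cal D}^\perp$
of dimension proportional to $k$. Since ${\cal D}^\perp$ is a minor of $\C$,
the proof is complete.
\endofproof

We now pass to an arbitrary rate by random puncturing, as in \cite{GM}. One
further step is needed to remove the dual words of low weight.

\begin{theorem} \label{GV}
For all $\delta,\gamma>0$ and $0<R<1$ there exist $\sigma>0$ and $k_0$ with
the following property. If $\C$ is a binary linear $[n,k,d]$ code with
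$d\ge\delta n$ and $k\ge k_0$, then each of $\C$ and $\C^\perp$ has a minor of
length $m\ge\sigma k$ such that

(i) its rate differs from $R$ by at most $\gamma$;

(ii) its distance is at least $(h^{-1}(1-R)-\gamma)m$;

(iii) its dual distance is at least $(h^{-1}(R)-\gamma)m$;

(iv) its weight enumerator satisfies
\[
A_i\le\binom mi2^{-(1-R-\gamma)m}\quad\mbox{for }1\le i\le m.
\]
\end{theorem}

\beginofproof
We may assume that $\gamma$ is smaller than both $h^{-1}(R)$ and
$h^{-1}(1-R)$. Put $\alpha=h^{-1}(1-R)-\gamma/2$ and
$\beta=h^{-1}(R)-\gamma$. Let $\epsilon>0$ be sufficiently small in terms of
$R$ and $\gamma$. In particular, let $12\epsilon\le\min\{\beta,\gamma/2\}$ and
$\log_2(1+\epsilon)<1-R-h(\alpha)$. Theorem~\ref{balanced} gives an
$\epsilon$-balanced minor of dimension $t$ proportional to $k$. Take a random
sample of size $N=\lceil t/R\rceil$ from it.

Let $B_j$ be the number of non-zero codewords having $j$ ones on the sample.
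A non-zero codeword takes each of the values $0$ and $1$ at a random position
with probability at most $(1+\epsilon)/2$. By Markov's inequality, with
probability tending to one,
\begin{equation} \label{spectrum}
B_j\le N^2\,2^{t-N}(1+\epsilon)^N\binom Nj\quad\mbox{for all }j.
\end{equation}
For large $N$, this gives $B_j=0$ for $j\le\alpha N$.

By (\ref{fourier}), the expected number of words of weight $i$ in the
dependency code is at most $\binom Ni(2^{-t}+\epsilon^i)$. For
$6\epsilon N\le i\le\beta N$, this is at most
\[
2^{Nh(\beta)-t}+(e/6)^{6\epsilon N},
\]
which is exponentially small. Fix a sample that satisfies (\ref{spectrum})
and has no dependency with weight in this range.

Since $12\epsilon\le\beta$, the dependencies of weight less than $6\epsilon N$
are closed under addition. The union of their supports has size twice their
average weight, which is less than $12\epsilon N$. Discard these entries of
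the sample, leaving $m>(1-12\epsilon)N$ entries. Every remaining non-zero
dependency has weight above $\beta N$. Hence, the remaining positions are
distinct, and the code punctured to them satisfies (iii).

Every non-zero codeword keeps more than $(\alpha-12\epsilon)N>0$ ones. This
gives (ii) and shows that the dimension is still $t$, which gives (i) for
small $\epsilon$. Finally, $A_i\le\sum_{j=i}^{i+N-m}B_j$ for $i\ge1$, and
$|j/N-i/m|\le12\epsilon$ throughout this sum. For small $\epsilon$ and large
$N$, (iv) follows from (\ref{spectrum}), (\ref{entropy}), and the uniform
continuity of $h$.
\endofproof

\beginofnote
By the bound of Shulman and Feder \cite{SF}, codes satisfying (iv) have a
maximum-likelihood error probability that decays exponentially in $m$ on every
memoryless binary-input output-symmetric channel of capacity above
$R+\gamma$. Thus, the minors in Theorem~\ref{GV} also approach capacity.

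\begin{example} \label{sum}
The constant $\sigma$ has to depend on $\delta$. Let $\C$ be the direct sum of
$q$ copies of a code of relative distance $1/4$, so that $\delta=1/(4q)$. A
minor of $\C$ is a direct sum of minors of the copies. If its relative
distance is at least $1/10$, then at most ten summands are non-zero. Its
dimension is then at most $10k/q=40\delta k$.
\end{example}

\section{Dead-End Set Results} \label{deadend}

It is convenient to describe a decoder by the linear forms that it may
compute. Let $g_1,\ldots,g_n\in\F_2^k$ be the columns of a generator matrix of
$\C$. Call $K\subseteq[n]$ {\em spanning} if its columns span $\F_2^k$. This
holds exactly when $[n]\setminus K$ is not incorrigible.

Given $V\subseteq\F_2^k$, the vectors {\em $V$-derivable} from $K$ are defined
recursively. They are $0$, the columns $g_j$ with $j\in K$, and every element
of $V$ that is a sum of two derivable vectors. We call $V$ {\em sufficient} if
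all $n$ columns are $V$-derivable from every spanning set. Let $v(\C)$ be the
least size of a sufficient set.

\begin{lemma} \label{lists}
With $\rho=\rho(\C)$ and $v=v(\C)$, we have
\[
v\le2\rho(n+\rho)\quad\mbox{and}\quad\rho\le(v+n+1)^2+2n.
\]
Further, $v({\cal D})\le v(\C)$ for every minor $\cal D$ of $\C$.
\end{lemma}

\beginofproof
Take a generalized parity-check matrix with $\rho$ rows and $D(x)=I(x)$. Let
$f_j$ be the $j$th coordinate, viewed as a linear form on its null space. The
map $f_j\mapsto g_j$ identifies the span of $f_1,\ldots,f_n$ with $\F_2^k$.

In one run of the decoder, each row recovers at most one symbol. So a row that
is used in some run involves at most $\rho$ hidden symbols, and its support
$\{j_1,\ldots,j_w\}$ has size $w\le n+\rho$. Define its partial sums by
$s_l=f_{j_1}+\cdots+f_{j_l}$, so that $s_0=s_w=0$. Let $V$ consist of those
forms $f_{j_l}$ and $s_l$, $1\le l\le w$, over all such rows, that lie in
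$\F_2^k$. Suppose that the row recovers position $j_l$ and that the forms at
its other positions are derivable. We derive $s_{l-1}$ by starting from $s_0$,
then $s_l$ by starting from $s_w$, and finally $f_{j_l}=s_{l-1}+s_l$. By
induction along the run, $V$ is sufficient. This proves the first inequality.

Conversely, let $V$ be sufficient and put $V'=V\cup\{0,g_1,\ldots,g_n\}$.
Introduce a hidden symbol $z_x$ for each $x\in V'$. Impose $n-k$ ordinary
checks defining $\C$, the checks $c_j+z_{g_j}=0$ for $j\in[n]$, and the checks
$z_x+z_{x'}+z_{x+x'}=0$ whenever $x,x',x+x'\in V'$. The last group includes
$z_0=0$. The codeword with message $u$ extends to a solution by
$z_x=u\cdot x$, so this is a generalized parity-check matrix for $\C$. Its
decoder recovers $z_x$ for every derivable $x$. This proves the second
inequality.

Shortening at $j$ replaces $\F_2^k$ by its quotient by the span of $g_j$. A
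set $K$ is spanning in the quotient exactly when $K\cup\{j\}$ is spanning for
$\C$, so the image of a sufficient set is sufficient. If the columns other
than $g_j$ span $\F_2^k$, then a sufficient set stays sufficient after
puncturing at $j$. Otherwise, $\C$ contains the word with support $\{j\}$, and
puncturing at $j$ is the same as shortening.
\endofproof

The next lemma extends the counting argument of \cite{SV} to hidden symbols.
It selects a derived vector of intermediate complexity, a device familiar from
resolution lower bounds \cite{BW}.

\begin{lemma} \label{lower}
If $\C$ is a non-zero code with $d\ge2$ and $d^\perp\ge6$, then
\[
v(\C)\ge\exp\Big(\frac{d-1}n\Big\lfloor\frac{d^\perp-2}4\Big\rfloor\Big).
\]
\end{lemma}

\beginofproof
Put $\ell=\lfloor(d^\perp-2)/4\rfloor\ge1$ and let $V$ be sufficient. Let $K$
be the complement of a uniformly random set of $d-1$ positions. This set is
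always spanning. Let $\|x\|$ be the least number of columns indexed by $K$
that sum to $x$. This function is subadditive, is at most one on $0$ and on
the columns of $K$, and satisfies $\|g_j\|\ge d^\perp-1>\ell$ for $j\notin K$.
In a derivation of such a $g_j$, the first vector $x$ with $\|x\|>\ell$
belongs to $V$ and has $\|x\|\le2\ell$.

Since $4\ell<d^\perp$, a fixed vector $x$ is the sum of at most one set of at
most $2\ell$ columns. The event $\ell<\|x\|\le2\ell$ requires this set to have
more than $\ell$ elements and to lie inside $K$. Its probability is at most
$(1-(d-1)/n)^\ell$. As the event always occurs for some $x\in V$, the result
follows.
\endofproof

We turn to upper bounds. Call an ordinary parity-check matrix {\em optimal up
to $m$ symbols} if every erasure set $E$ that is not incorrigible has a subset
$J$ with $|J|\le m$ such that $E\setminus J$ is not a dead-end set. For $m=0$,
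this is the condition $D(x)=I(x)$. It is shown in \cite{WA} that the dual
words of weight at most $k+1$ achieve $m=0$. Dual words of much smaller weight
may suffice if $m>0$.

\begin{lemma} \label{upper}
Let $m=\mu(\C^\perp)$. The matrix whose rows are a basis of $\C^\perp$ and all
non-zero dual words of weight at most $m$ is optimal up to $m$ symbols.
\end{lemma}

\beginofproof
If $E$ is not incorrigible, then its complement contains an information set
$B$. No non-zero dual word has its support in $B$. Choose a maximal
$J\subseteq E$ such that no non-zero dual word of weight at most $m$ has its
support in $B\cup J$. The dual words supported in $B\cup J$ form a shortened
code of $\C^\perp$ of dimension $|J|$ and distance at least $m+1$. Hence,
$|J|\le m$ by the definition of $\mu$. By maximality, for each
$j\in E\setminus J$ some row has a support that contains $j$ and lies in
$B\cup J\cup\{j\}$. These rows recover all of $E\setminus J$.
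\endofproof

The symbols in $J$ can be treated as unknowns and solved for at the end, as in
the decoder of Burshtein and Miller \cite{BM}. We show that one fixed set of
linear forms carries out this elimination for all erasure sets.

\begin{lemma} \label{eliminate}
If $\C$ has an ordinary parity-check matrix with $r$ rows that is optimal up
to $m$ symbols, then
\[
v(\C)\le(rn+n+1)\sum_{i=0}^m\binom ni.
\]
\end{lemma}

\beginofproof
Let $V_0$ consist of $0$, all columns, and the partial sums of all rows, as in
the proof of Lemma~\ref{lists}. Let $V$ consist of all sums of an element of
$V_0$ and at most $m$ columns. We show that $V$ is sufficient.

Let $K$ be spanning. By assumption and the proof of Lemma~\ref{lists}, there
is a set $J$ disjoint from $K$, with $|J|\le m$, such that all columns are
$V_0$-derivable from $K\cup J$. Let $W$ be the span of the columns indexed by
$J$. Then, $V_0+W\subseteq V$. If $x$ is $V_0$-derivable from $K\cup J$, then
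some element of $x+W$ is $V$-derivable from $K$. This follows by induction on
the derivation, replacing each $g_j$ with $j\in J$ by $0$.

From now on, derivable means $V$-derivable from $K$. For every $j$, choose
$w_j\in W$ such that $g_j+w_j$ is derivable, taking $w_j=0$ for $j\in K$ and
$w_j=g_j$ for $j\in J$. For a dual word $y$, put $w(y)=\sum_jy_jw_j$. If $y$ is
a row of the matrix, add up the vectors $g_j+w_j$ along its support. All
partial sums lie in $V_0+W$ and the total is $w(y)$, so $w(y)$ is derivable.

Since $W\subseteq V$, the derivable elements of $W$ form a subspace. The rows
span $\C^\perp$, so $w(y)$ is derivable for every dual word $y$. As $K$ is
spanning, each $j\in J$ lies in the support of a dual word $y$ supported in
$K\cup\{j\}$, and then $w(y)=g_j$. Hence, all of $W$ is derivable, and so is
every column $g_j=(g_j+w_j)+w_j$.
\endofproof

Lemma~\ref{lower} needs both distances to be large, whereas
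Lemma~\ref{upper} involves only the minors of the dual code. The results of
Section~\ref{minors} connect the two.

\begin{theorem} \label{main}
For a sequence of binary linear codes $\C$ of lengths $n\to\infty$, the
following statements are equivalent.

(a) There are generalized parity-check matrices with at most $2^{o(n)}$ rows
for which $D(x)=I(x)$.

(b) $\mu(\C)=o(n)$.

(c) $\mu(\C^\perp)=o(n)$.

(d) There are ordinary parity-check matrices with at most $2^{o(n)}$ rows that
are optimal up to $o(n)$ symbols.

In particular, (a) holds for the codes if and only if it holds for their
duals.
\end{theorem}

\beginofproof
Suppose that (b) fails. Then, for some $\delta>0$, infinitely many of the
codes have a minor whose dimension and distance are at least $\delta n$. Apply
Theorem~\ref{GV} to this minor with $R=1/2$ and $\gamma=1/100$. Since
$h^{-1}(1/2)>0.11$, we obtain a minor $\cal D$ of length $m=\Omega(n)$ whose
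distance and dual distance are at least $m/10$. Lemma~\ref{lower} gives
$v({\cal D})\ge2^{\Omega(n)}$, and Lemma~\ref{lists} then gives
$\rho(\C)\ge2^{\Omega(n)}$ along this subsequence. Hence, (a) implies (b).

Suppose that (c) fails. Then, for some $\delta>0$, infinitely many of the dual
codes have a minor $\cal D$ whose dimension and distance are at least
$\delta n$. By Theorem~\ref{balanced}, ${\cal D}^\perp$ has a $1/2$-balanced
minor of dimension $\Omega(n)$. This is a minor of $\C$, and its distance is
at least a quarter of its length. Hence, (b) implies (c).

Finally, $\sum_{i\le m}\binom ni\le2^{o(n)}$ whenever $m=o(n)$. So (c) implies
(d) by Lemma~\ref{upper}, and (d) implies (a) by Lemmas~\ref{eliminate} and
\ref{lists}.
\endofproof

\beginofnote
The lower bound applies to ordinary parity-check matrices as well. The exactly
optimal decoders that we construct do use hidden symbols. We do not claim that
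(b) yields an ordinary matrix with $2^{o(n)}$ rows and $D(x)=I(x)$.

\begin{example} \label{ldgm}
Take $(3,6)$-regular LDPC codes of linear distance \cite{G}, and let $\C$ run
over their duals. Then, $d\le6$, so by \cite{SV} a parity-check matrix with
$O(n^4)$ rows can avoid all non-empty stopping sets of size less than $d$.
However, $\mu(\C^\perp)=\Omega(n)$. By Theorem~\ref{main}, applied to every
subsequence, $D(x)=I(x)$ requires $2^{\Omega(n)}$ rows, even with hidden
symbols. By Theorem~\ref{GV}, these codes of distance at most six have minors
of linear length that nearly meet the Gilbert--Varshamov bound.
\end{example}

\section{Conclusion} \label{conc}

We have shown that every asymptotically good sequence of binary linear codes
contains minors of linear length whose distance, dual distance, and weight
enumerator are nearly as good as those of random linear codes. When hidden
symbols are allowed, such minors are the only obstruction to optimal iterative
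erasure decoding with subexponentially many checks.

The constant $\sigma$ obtained in Theorem~\ref{balanced} is doubly
exponentially small in a power of $1/(\delta\gamma)$, while Example~\ref{sum}
only shows that a loss proportional to $\delta$ is necessary. We do not know
whether the true dependence is polynomial, or whether the minors can be found
efficiently. It also remains open which codes have ordinary parity-check
matrices of subexponential size with exactly optimal dead-end set or stopping
set enumerators.

\begin{thebibliography}{99}

\bibitem{BW} E. Ben-Sasson and A. Wigderson, ``Short proofs are
narrow---resolution made simple,'' {\em J. ACM}, vol.~48, 2001.

\bibitem{BM} D. Burshtein and G. Miller, ``An efficient maximum-likelihood
decoding of LDPC codes over the binary erasure channel,'' {\em IEEE Trans.
Inf. Theory}, vol.~50, 2004.

\bibitem{CFMSY} B. Cavalar, T. Bor\'em Fabris, P. Mukhopadhyay, S. Srinivasan,
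and A. Yehudayoff, ``Negations are powerful even in small depth,''
arXiv:2512.19515, 2025.

\bibitem{LK} K. de Leeuw and Y. Katznelson, ``The two sides of a
Fourier--Stieltjes transform and almost idempotent measures,'' {\em Israel J.
Math.}, vol.~8, 1970.

\bibitem{DPTRU} C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L.
Urbanke, ``Finite-length analysis of low-density parity-check codes on the
binary erasure channel,'' {\em IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{FK} A. Frieze and R. Kannan, ``Quick approximation to matrices and
applications,'' {\em Combinatorica}, vol.~19, 1999.

\bibitem{G} R. G. Gallager, {\em Low-Density Parity-Check Codes}. MIT Press,
1963.

\bibitem{GS} B. Green and T. Sanders, ``Boolean functions with small spectral
norm,'' {\em Geom. Funct. Anal.}, vol.~18, 2008.

\bibitem{GM} V. Guruswami and J. Mosheiff, ``Punctured low-bias codes behave
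like random linear codes,'' in {\em Proc. IEEE FOCS}, 2022.

\bibitem{HS} J. Han and P. H. Siegel, ``On ML redundancy of codes,'' in
{\em Proc. IEEE ISIT}, 2008.

\bibitem{HT} H. D. L. Hollmann and L. M. G. M. Tolhuizen, ``On parity-check
collections for iterative erasure decoding that correct all correctable
erasure patterns of a given size,'' {\em IEEE Trans. Inf. Theory}, vol.~53,
2007.

\bibitem{K} N. Kashyap, ``A decomposition theory for binary linear codes,''
{\em IEEE Trans. Inf. Theory}, vol.~54, 2008.

\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, {\em The Theory of
Error-Correcting Codes}. North-Holland, 1977.

\bibitem{M} V. D. Milman, ``Almost Euclidean quotient spaces of subspaces of a
finite-dimensional normed space,'' {\em Proc. Amer. Math. Soc.}, vol.~94,
1985.

\bibitem{NZ} P. Nelson and S. H. M. van Zwam, ``On the existence of
asymptotically good linear codes in minor-closed classes,'' {\em IEEE Trans.
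Inf. Theory}, vol.~61, 2015.

\bibitem{SV} M. Schwartz and A. Vardy, ``On the stopping distance and the
stopping redundancy of codes,'' {\em IEEE Trans. Inf. Theory}, vol.~52, 2006.

\bibitem{SF} N. Shulman and M. Feder, ``Random coding techniques for nonrandom
codes,'' {\em IEEE Trans. Inf. Theory}, vol.~45, 1999.

\bibitem{WA} J. H. Weber and K. A. S. Abdel-Ghaffar, ``Results on parity-check
matrices with optimal stopping and/or dead-end set enumerators,''
arXiv:cs/0607024, 2006.

\bibitem{YSBK} Y. Yakimenka, V. Skachek, I. E. Bocharova, and B. D.
Kudryashov, ``Stopping redundancy hierarchy beyond the minimum distance,''
arXiv:1804.06770, 2018.

\bibitem{YCF} J. S. Yedidia, J. Chen, and M. P. C. Fossorier, ``Generating
code representations suitable for belief propagation decoding,'' in
{\em Proc. Allerton Conf.}, 2002.

\bibitem{Z} J. Zhu, ``Limits of weight-bounded redundant checks for peeling
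decoding of random regular LDPC codes,'' arXiv:2610.05260, 2026.

\end{thebibliography}

\end{document}
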